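# The convergence rate of the DC algorithm for sparse elliptic optimal control with $L^q$ costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the DC (difference of convex functions) algorithm for elliptic optimal control problems with a nonconvex $L^q$ cost, $0<q<1$, whose convergence rate in function space was left open by Merino. For every initial control and almost every desired state, we prove that the whole sequence of iterates converges strongly. The errors in the cost, the state, the $L^1$ norm of the control and the support are $O(k^{-2}\log^2k)$. No compactness, Łojasiewicz inequality, second-order condition or structural hypothesis on the limit is assumed. On an open set of desired states the error has exact order $k^{-2}$, for every $q$. For exceptional initial controls, convergence can be arbitrarily slow.

## 1 Introduction

An $L^1$ term in the cost of a control problem produces controls with small support [17]. Ito and Kunisch [9] studied the nonconvex alternative $\int_\Omega|u|^q$, $0<q<1$. Merino [12] regularized this term so that the cost becomes a difference of convex functions, and applied the DC algorithm (DCA), each step of which is a convex $L^1$ control problem. His concluding section asks at what rate the method converges.

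In finite dimensions, the closely related reweighted $\ell^1$ methods identify the support after finitely many steps. The problem is then smooth, and convergence is linear near nondegenerate minimizers; see [4, 11, 20]. This argument is unavailable for a nonatomic measure [18].

In function space even convergence is a difficulty, because the iterates have no evident compactness and the cost is not weakly lower semicontinuous. Wachsmuth [18] and Natemeyer and Wachsmuth [14] analyzed weak limit points of thresholding and proximal gradient methods, and showed that they are strong limit points under further conditions. Khanh, Khoa, Mordukhovich, Tran and Vo [10] obtained rates for DC algorithms in Hilbert spaces, assuming both relative compactness of the iterates and a Polyak–Łojasiewicz inequality. The recent paper [13] uses Merino's regularization in a discrete setting and proves that limit points are critical.

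We show that the rate in function space is governed by the exponent 2, independently of $q$. At each point of the domain, DCA is a scalar recursion driven by the adjoint state. Its nonzero fixed points disappear when the adjoint state drops below a threshold. If it lies $\delta$ below the threshold, the control needs about $\delta^{-1/2}$ steps to vanish, as in the classical passage near a saddle-node [16]. After $k$ steps one therefore expects a superfluous layer of width $k^{-2}$ around the support.

Two effects could invalidate this picture. Points may linger near an unstable fixed point, and removing one part of the support changes the adjoint state and may trigger the removal of other parts. Most of the proof is devoted to controlling these effects.

Section 2 treats the scalar recursion. Section 3 constructs a prevalent set of desired states for which lingering is rare. Section 4 proves convergence and the rate, and Section 5 gives the lower bounds.

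### 1.1 Setting of the problem

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain. Let $Ay=-\sum\partial_i(a_{ij}\partial_jy)+c_0y$ be symmetric and uniformly elliptic, with coefficients in $C^\infty(\bar\Omega)$ and $c_0\ge0$. Denote by $S$ its inverse under homogeneous Dirichlet conditions, and by $\|\cdot\|$ the norm of $L^2(\Omega)$. The operator $S$ is self-adjoint and preserves positivity. We use two standard facts [6, Chapters 8 and 9].

* **(E1)** For some $\vartheta>0$, $S$ maps $L^2(\Omega)$ boundedly into the functions in $C^{0,\vartheta}(\bar\Omega)$ that vanish on $\partial\Omega$. We write $c_S$ for its norm from $L^2$ to $L^\infty$, which by duality is also its norm from $L^1$ to $L^2$.
* **(E2)** For $2\le r<\infty$, the maps $S:L^r(\Omega)\to W^{2,r}_{\rm loc}(\Omega)$ and $S^2:L^r(\Omega)\to W^{4,r}_{\rm loc}(\Omega)$ are continuous.

Fix $\alpha,\beta>0$ and $q\in(0,1)$. The Huber-type penalty of [12] is
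$$
\psi(t)=\begin{cases}\beta\delta_\gamma t,&0\le t\le1/\gamma,\\ \beta(t-\tau)^q,&t>1/\gamma,\end{cases}
\qquad \delta_\gamma=q^q\gamma^{1-q},\quad \tau=\frac{1-q}\gamma .
$$
We also allow $\gamma=\infty$, which gives $\psi(t)=\beta t^q$. The cost is
$$
J(u)=F(u)+\int_\Omega\psi(|u|)\,dx,\qquad F(u)=\frac12\|Su-y_d\|^2+\frac\alpha2\|u\|^2 .
$$
A source term in the state equation can be absorbed into the desired state $y_d$.

With $G=F+\beta\delta_\gamma\|\cdot\|_{L^1}$ and $H=G-J$, a step of DCA minimizes $G(u)-(\nabla H(u_k),u)$. Written out, it is
$$
u_{k+1}=\operatorname*{argmin}_{u\in L^2(\Omega)}\ F(u)+\int_\Omega\ell(u_k,u)\,dx,\qquad
\ell(z,t)=\begin{cases}\psi'(|z|)\,|t|,&zt\ge0,\\ \big(2\beta\delta_\gamma-\psi'(|z|)\big)|t|,&zt<0.\end{cases}\tag{1}
$$
This also defines the method for $\gamma=\infty$, with $\psi'(0)=\beta\delta_\infty=\infty$ and $\infty\cdot0=0$. The states and adjoint states are $y_k=Su_k$ and $\phi_k=S(y_k-y_d)$. Put
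$$
\rho_\infty=\Big(\frac{\beta q(1-q)}\alpha\Big)^{1/(2-q)},\qquad \rho=\tau+\rho_\infty,\qquad \lambda=\alpha\rho+\beta q\rho_\infty^{q-1}.
$$
Throughout we assume
$$
\beta\delta_\gamma>\max\{\lambda,\ c_S\|y_d\|\}.\tag{2}
$$
This holds for all large $\gamma$, the regime of [12], and is no restriction if $\gamma=\infty$.

A Borel subset $\mathcal G$ of a Banach space is *prevalent* [8] if there is a compactly supported probability measure $\mu$ with $\mu(\mathcal G-y)=1$ for every $y$. This is what we mean by "almost every". Prevalent sets are dense, and in finite dimensions they are the Borel sets of full Lebesgue measure.

When $u_k\to\bar u$, we measure the error by the four quantities
$$
J(u_k)-J(\bar u),\qquad \|u_k-\bar u\|_{L^1},\qquad \|u_k-\bar u\|^2,\qquad \big|\{u_k\ne0\}\,\triangle\,\{\bar u\ne0\}\big|.\tag{3}
$$

**Theorem 1.** *Let $u_0\in L^2(\Omega)$. There is a set $\mathcal G\subset L^2(\Omega)$, depending on $u_0$ only through $|u_0|$, such that $\mathcal G\cap L^r(\Omega)$ is prevalent in $L^r(\Omega)$ for every $2\le r<\infty$ and the following holds for all $y_d\in\mathcal G$ satisfying (2).*

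*The sequence $(u_k)$ converges in $L^2(\Omega)$ to a fixed point $\bar u$ of (1), and $|\bar u|>\rho$ almost everywhere on $\{\bar u\neq0\}$. The quantities (3), as well as $\|y_k-\bar y\|$ and $\|\phi_k-\bar\phi\|_{L^\infty}$, are $O(k^{-2}\log^2k)$.*

Here $\bar y$ and $\bar\phi$ are the state and adjoint state of $\bar u$. The bound $|\bar u|>\rho$ is an analogue of the second-order lower bound of [3].

**Theorem 2.** *Let $n<r<\infty$, and let $u_0\in L^\infty(\Omega)$ satisfy $\operatorname{ess\,inf}u_0>\rho_\infty$. For every sufficiently large $\gamma\le\infty$ there is a nonempty open set of desired states in $L^r(\Omega)$ on which (2) holds, $(u_k)$ converges, and each quantity in (3) lies between $ck^{-2}$ and $Ck^{-2}$ for large $k$, with $c>0$.*

**Theorem 3.** *Let $y_d$ satisfy (2) and $\|Sy_d\|_{L^\infty}>\lambda$. For every sequence $\eta_k\downarrow0$ there is $u_0\in L^\infty(\Omega)$ such that $(u_k)$ converges and each quantity in (3) is at least $c\eta_k$, with $c>0$.*

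Thus, for $r>n$, the exponent in Theorem 1 cannot be improved on any prevalent set. Moreover, no rate holds for all pairs $(u_0,y_d)$.

**Remark 1.** Theorem 1 covers the warm start from the minimizer $u^\circ$ of $F+\beta_0\|\cdot\|_{L^1}$, $0<\beta_0<\beta\delta_\gamma$, although $u^\circ$ depends on $y_d$. Indeed, let $\psi'(t_0)=\beta_0$. Then $u^\circ$ is the first iterate from any $u_0$ with $|u_0|\equiv t_0$ and $u_0u^\circ\ge0$.

## 2 The Pointwise Structure of the DC Algorithm

### 2.1 A scalar recursion

Fix $M$ with $\max\{\lambda,c_S\|y_d\|\}<M<\beta\delta_\gamma$. Define $v_->1/\gamma$ by $\psi'(v_-)=M$, and let $I=[v_-,M/\alpha]$. Then $\rho$ is an interior point of $I$, and $\psi$ is smooth near $I$. Put
$$
m(v)=\alpha v+\psi'(v)-\lambda,\qquad \kappa(v)=1-\frac{m'(v)}\alpha=\Big(\frac{\rho-\tau}{v-\tau}\Big)^{2-q}\qquad(v\in I).
$$
The letters $c,C$ denote positive constants. Direct computation gives
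$$
m(\rho)=m'(\rho)=0,\qquad c\le m''\le C\quad\text{and}\quad m'''\le-c\quad\text{on }I.\tag{4}
$$

Consider the recursion
$$
\alpha v_k=\big[s_k+\lambda-\psi'(v_{k-1})\big]_+,\qquad v_0\ge0.\tag{5}
$$
Its right-hand side is continuous and nondecreasing in $s_k$ and in $v_{k-1}$. We call a solution an *orbit* if its *forcing* satisfies $s_k\le M-\lambda$ for all $k$. For an orbit, $v_k\le M/\alpha$ for $k\ge1$, and $v_k>0$ implies $\psi'(v_{k-1})<M$. Hence
$$
v_k>0\ \Longrightarrow\ v_j\in I\ \text{ and }\ \alpha(v_{j+1}-v_j)=s_{j+1}-m(v_j)\quad\text{for }1\le j<k.\tag{6}
$$
An orbit that vanishes once remains zero.

For $0\le s\le M-\lambda$, let $V(s)\ge\rho$ solve $m(V(s))=s$. This is a constant orbit with forcing $s$. By (4),
$$
|V(s)-V(s')|\le C|\sqrt s-\sqrt{s'}|.\tag{7}
$$
If $v,v'\in I$, $v\ge\rho$ and $v'\ge V(s)$, then
$$
\psi'(v')-\psi'(v)=\alpha\tilde\kappa\,(v-v')\quad\text{for some }\tilde\kappa\in[0,1-c\sqrt s].\tag{8}
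$$
Indeed, the secant slope of the convex function $m$ between $v$ and $v'$ is at most $\alpha$, and at least its secant slope between $\rho$ and $V(s)$.

Fix a Borel representative of $u_0$. Let $\sigma=1$ where $u_0\ge0$, and $\sigma=-1$ elsewhere.

**Lemma 1.** *The iterates have the form $u_k=\sigma v_k$, where $(v_k(x))_k$ is the orbit with $v_0=|u_0(x)|$ and forcing $s_k(x)=-\sigma(x)\phi_k(x)-\lambda$. Moreover,*
$$
J(u_{k+1})+\frac\alpha2\|u_{k+1}-u_k\|^2\le J(u_k).\tag{9}
$$

*Proof.* Since $\ell\ge0$, comparison with $u=0$ in (1) gives $\|y_k-y_d\|\le\|y_d\|$ for $k\geq1$. Hence $\|\phi_k\|_{L^\infty}\le c_S\|y_d\|<M$. By the optimality condition for the convex problem (1), $u_k(x)$ minimizes
$$
t\mapsto\tfrac\alpha2t^2+\phi_k(x)t+\ell(u_{k-1}(x),t)
$$
for almost every $x$. Since $|\phi_k|<\beta\delta_\gamma$, the minimizer is zero or has the sign of $u_{k-1}(x)$, and its modulus is given by (5).

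Up to an additive constant, the functional in (1) majorizes $J$ and agrees with it at $u_k$. It is $\alpha$-strongly convex, which gives (9). ∎

Since $\phi_k$ is continuous, (5) defines $v_k$ at every point of $\Omega$. Set
$$
E_k=\{v_k>0\},\qquad E=\bigcap_kE_k,\qquad D_k=E_k\setminus E.
$$
The sets $E_k$ decrease, so $|D_k|\to0$. By (6) and (E1), $E_2$ lies in the compact subset $\{|\phi_1|\ge\alpha v_-\}$ of $\Omega$.

If $u_k\to\bar u$ in $L^2(\Omega)$, then $\{\bar u\ne0\}=E$ up to a null set, and for $k\ge1$,
$$
c|D_{k+1}|\le J(u_k)-J(\bar u)\le C\big(\|u_k-\bar u\|_{L^1}+|D_k|\big).\tag{10}
$$
The upper bound holds because $\psi$ is Lipschitz on $I$. For the lower bound, sum (9) from $k$ onward and note that at each point of $D_{k+1}$ the orbit passes from $I$ to $0$ in two of these steps.

### 2.2 Passage times and ordering of orbits

**Lemma 2.** *There is $C_1>0$ with the following property. Let $0<\delta\le1$ and $1\le i<k$, and let an orbit satisfy $v_k>0$. Suppose that either*

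*(a) $s_j\le-\delta$ for $i<j\le k$, or*

*(b) $s_j\le\delta$ for $i<j\le k$, and $v_i\le\rho-C_1\sqrt\delta$.*

*Then $k-i\le C\delta^{-1/2}$.*

*Proof.* Choose $C_1$ such that $m(v)\ge2\delta$ whenever $v\in I$ and $v\le\rho-C_1\sqrt\delta$. In both cases, using induction in case (b), (4) and (6) give
$$
v_j-v_{j+1}\ge c\big(\delta+(v_j-\rho)^2\big),\qquad i\le j<k.
$$
Thus at most $C\delta^{-1/2}$ of these indices satisfy $|v_j-\rho|\le\sqrt\delta$. At most $2+C2^{-l}\delta^{-1/2}$ satisfy $2^l\sqrt\delta<|v_j-\rho|\le2^{l+1}\sqrt\delta$. Sum over the $O(1+\log(1/\delta))$ relevant values of $l\geq 0$. ∎

Call an orbit *tame at time $k$* if $v_k=0$ or
$$
\prod_{j=i}^{k-1}\kappa(v_j)\le k^{201}\qquad\text{for all }1\le i<k.\tag{11}
$$
The product is the derivative of $v_k$ with respect to $v_i$, so tameness limits the time spent in the unstable region $v<\rho$. The constant orbits $V(s)$ are tame at all times.

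**Lemma 3.** *There are $C_0,k_0$ such that the following holds for $k\ge k_0$, with*
$$
\epsilon_k=C_0k^{-2}\log^2k.
$$
*Let $(v_j)$ and $(v_j')$ be orbits whose forcings satisfy $s_j\ge s_j'+\epsilon_k$ for $k/2\le j\le k$. If $(v_j)$ is positive and tame at time $k-1$, then $v_k\ge v_k'$.*

No relation between the initial values is required.

*Proof.* Suppose that $v_k<v_k'$, and put $i=\lceil k/2\rceil$. By monotonicity of (5), $e_j=v_j'-v_j$ is positive for $i\le j\le k$. For $i\le j\le k-2$, (4) and (6) yield
$$
e_{j+1}\le\kappa(v_j)e_j-ce_j^2-\frac{\epsilon_k}\alpha\le\big(\kappa(v_j)-c\sqrt{\epsilon_k}\big)e_j\le\kappa(v_j)\exp(-c\sqrt{\epsilon_k})\,e_j .
$$
By tameness, $e_{k-1}\le Ck^{201}\exp(-ck\sqrt{\epsilon_k})\le k^{-3}$ if $C_0$ and $k$ are large. On the other hand, $v_k<v_k'$ and (5) imply $\psi'(v_{k-1})-\psi'(v'_{k-1})>\epsilon_k$. Since $v'_{k-1}\in I$ and $\psi'$ is Lipschitz near $I$, this is impossible for large $k$. ∎

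## 3 A Prevalent Set of Desired States

Write $b=Sy_d$, so that $-\phi_k=b-S^2u_k$. The second term has two more derivatives than a typical $b$. We use this gap to show that the iteration cannot compensate for the fine oscillations of $b$. A related principle appears in [7], where the absence of flat portions in the data gives convergence for a nonlocal equation with scalar coupling. Without such a condition, convergence of that equation can fail [15].

### 3.1 Construction of the set

For $g_1,\dots,g_k\in\mathbb R$ define the threshold
$$
h_k(v_0;g_1,\dots,g_k)=\inf\{t\in\mathbb R:\ \text{(5) with }s_j=t+g_j\text{ gives }v_k>0\}.
$$
This is a Borel function, and it is finite unless $\gamma=\infty$ and $v_0=0$. By monotonicity of (5), it is $1$-Lipschitz in $(g_j)$ for the maximum norm.

Let $\mathcal Q_k$ be the grid of cubes of side $k^{-52}$. Let $\mathcal P_k$ be the set of polynomials of degree at most 3 with coefficients in $k^{-201}\mathbb Z\cap[-k,k]$. Since $52\cdot3.9>200$, Taylor's formula gives the following.

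* **(T)** Fix a compact $K\subset\Omega$ and a bounded subset of $C^{3,0.9}_{\rm loc}(\Omega)$. For large $k$, on each $Q\in\mathcal Q_k$ meeting $K$, each function in this subset is uniformly within $k^{-200}$ of an element of $\mathcal P_k$.

Let $\mathcal H_k$ consist of $\mathcal P_k$ together with the functions
$$
x\mapsto\pm h_k\big(|u_0(x)|;P_1(x),\dots,P_k(x)\big),\qquad P_1,\dots,P_k\in\mathcal P_k .
$$
Then $\log\#\mathcal H_k\le Ck\log k$. Define $\mathcal G$ as the set of $y_d\in L^2(\Omega)$ such that, for each compact $K\subset\Omega$ and all sufficiently large $k$,
$$
\big|\{x\in Q:|Sy_d-h|\le2k^{-200}\}\big|\le k^{-92}|Q|
\quad\text{for all }h\in\mathcal H_k\text{ and all }Q\in\mathcal Q_k\text{ meeting }K.\tag{12}
$$
The left-hand side is upper semicontinuous in $y_d$, and countably many $K$ suffice. Hence $\mathcal G$ is a Borel set.

The next proof uses the moment method associated with local nondeterminism [2]. For the use of local nondeterminism to prove prevalence, see [5].

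**Proposition 1.** *The set $\mathcal G\cap L^r(\Omega)$ is prevalent in $L^r(\Omega)$ for $2\le r<\infty$.*

*Proof.* Choose $\chi\in C_c^\infty((-1,2)^n)$ with $\chi=1$ on $[0,1]^n$. With independent variables $\xi_{j,z}$ uniformly distributed on $[-1,1]$, put
$$
\xi(x)=\sum_{j\ge1}j^{-2}4^{-j}\sum_z\xi_{j,z}\,\chi(2^jx-z).
$$
The inner sum runs over those $z\in\mathbb Z^n$ for which the bump is supported in $\Omega$. The series converges in $C^2(\bar\Omega)$, uniformly in the coefficients. Thus $A\xi$ has a compactly supported law in $C(\bar\Omega)$, and $SA\xi=\xi$. It suffices to show that $y+A\xi\in\mathcal G$ almost surely, for each fixed $y\in L^2(\Omega)$.

Let $Q$ be a cube of side $R\le1$ in a fixed compact subset of $\Omega$. For a Borel function $h$ and $\varepsilon>0$, put $N=\{x\in Q:|\xi-h|\le\varepsilon\}$.

Given $x\in Q$ and $0<d\le\sqrt n$, the series contains a bump of some level $j$, with $2^j\le C/d$, that equals 1 at $x$ and vanishes at distance at least $d$ from $x$. Conditionally on all other coefficients, the probability that $x\in N$ is at most
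$$
\min\{1,\varepsilon j^24^j\}\le(\varepsilon j^24^j)^{0.99}\le C\varepsilon^{0.99}d^{-1.99}.
$$
For distinct points $x_1,\dots,x_l\in Q$, apply this at $x_l$ with $d=\min_{i<l}|x_l-x_i|$. The selected coefficient does not affect the other points, so
$$
\mathbb P(x_1,\dots,x_l\in N)\le C\varepsilon^{0.99}\sum_{i<l}|x_l-x_i|^{-1.99}\ \mathbb P(x_1,\dots,x_{l-1}\in N).
$$
For $l=1$ use $d=R$. Since $n\ge2$, successive integration gives $\mathbb E|N|^l\le l!\,\Theta^l$ with $\Theta=C\varepsilon^{0.99}R^{n-2}$. Hence $\mathbb E\exp(|N|/(2\Theta))\le2$.

Now take $\varepsilon=2k^{-200}$ and $R=k^{-52}$, so that $\Theta\le Ck^{-94}|Q|$, and replace $h$ by $h-Sy$. By Markov's inequality, each inequality in (12) fails for $y_d=y+A\xi$ with probability at most $2e^{-ck^2}$. There are at most $e^{Ck\log k}$ such inequalities. The Borel–Cantelli lemma completes the proof. ∎

### 3.2 Consequences for the iteration

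Let $Z_k$ be the set of points whose orbit fails to be tame at some time $j\ge k$.

**Lemma 4.** *If $y_d\in\mathcal G$, then $|Z_k|=O(k^{-91})$.*

*Proof.* Put $g_j=-\sigma S^2u_j-\lambda$, so that $s_j=\sigma b+g_j$. Let $x\in E_k$. Then $\sigma b\ge h_k(v_0;g_1,\dots,g_k)$ at $x$.

Suppose that the difference exceeds $k^{-200}$. Then the orbit $(\hat v_j)$ with the same initial value and forcing $s_j-k^{-200}$ is positive up to time $k$. By (5), $e_j=v_j-\hat v_j\ge k^{-200}/\alpha$ for $1\le j\le k$. Convexity of $\psi'$ on $I$ gives $e_{j+1}\ge\kappa(v_j)e_j$ for $1\le j<k$. Since $e_k\le M/\alpha$, (11) follows for $k\ge M$.

Hence, for large $k$, a point that is not tame at time $k$ lies in $E_2$ and satisfies
$$
|b-\sigma h_k(v_0;g_1,\dots,g_k)|\le k^{-200}.
$$
The functions $\pm S^2u_j-\lambda$, $j\ge1$, are bounded in $C^{3,0.9}_{\rm loc}$ by (E2). On each cube, and for each of the two values of $\sigma$, (T) therefore provides $h\in\mathcal H_k$ with $|b-h|\le2k^{-200}$ at all such points. By (12), these points have total measure at most $Ck^{-92}$. Summing over the times $j\geq k$ proves the claim. ∎

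**Lemma 5.** *If $y_d\in\mathcal G$ and $\varphi\in C^{3,0.9}_{\rm loc}(\Omega)$, then $|b-\varphi|^{-1/2}$ is locally integrable in $\Omega$.*

*Proof.* Let $g=b-\varphi$, and let $K\subset\Omega$ be compact. By (T) and (12), for large $k$,
$$
|\{x\in Q:|g|\le k^{-200}\}|\le k^{-92}|Q|\tag{13}
$$
for all $Q\in\mathcal Q_k$ meeting $K$. Summation gives $|\{x\in K:|g|\le\delta\}|\le C\delta^{0.46}$.

We use this bound to count the relevant cubes. We have $g\in H^2_{\rm loc}\subset C^{0,1/2}_{\rm loc}$. If the set in (13) is nonempty, then $|g|\le Ck^{-26}$ on all of $Q$. By the first bound, applied to a compact neighborhood of $K$, such cubes have total volume at most $Ck^{-11}$. Summing (13) over them gives
$$
|\{x\in K:|g|\le\delta\}|\le C\delta^{103/200}.
$$
The exponent exceeds $1/2$, which proves the lemma. ∎

Lemma 5 takes the place of the usual structural assumption on level sets of the adjoint state [19].

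## 4 Convergence of the DC Algorithm

In this section $y_d\in\mathcal G$.

### 4.1 Strong convergence

**Proposition 2.** *The iterates converge in $L^2(\Omega)$ to a fixed point $\bar u=\sigma\bar v$ of (1). With $\bar s=-\sigma\bar\phi-\lambda$, we have $\bar v=0$ off $E$, while $\bar s>0$ and $\bar v=V(\bar s)$ almost everywhere on $E$. Moreover,*
$$
\int_E\bar s^{-1/2}\,dx<\infty.\tag{14}
$$

*Proof.* We first find a convergent subsequence. Divide $[L^2,2L^2)$ into $L$ intervals of length $L$, and let $[k_L,k_L+L)$ be one on which $\sum\|u_{j+1}-u_j\|^2$ is least. By (9) and the Cauchy–Schwarz inequality,
$$
\max_{k_L\le j\le k_L+L}\|u_j-u_{k_L}\|^2\le\sum_{j\ge L^2}\|u_{j+1}-u_j\|^2\to0 .
$$
On $I$ we have $\log\kappa(v)\ge(2-q)(\rho-v)/\rho_\infty$. By (11), on $E\setminus Z_{L^2}$ the mean of $v_j$ over this interval is at least $\rho-CL^{-1}\log L$. With Lemma 4, this gives $(\rho-v_{k_L})_+\to0$ in $L^2(E)$.

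Pass to a subsequence along which $\phi_{k_L+1}$ converges uniformly, which is possible by (E1), and along which $(\rho-v_{k_L})_+$ and $v_{k_L+1}-v_{k_L}$ tend to zero almost everywhere on $E$. Let $\bar s=\lim s_{k_L+1}$. By (6), $m(v_{k_L})\to\bar s$ almost everywhere on $E$. Hence $\bar s\ge0$ and $v_{k_L}\to V(\bar s)$ there. Off $E$ the limit is zero.

By dominated convergence, $u_{k_L}\to\bar u$ in $L^2(\Omega)$, where $\bar u$ has the stated form, and $\bar s=-\sigma\bar\phi-\lambda$. The control $\bar u$ is a fixed point because it satisfies the pointwise optimality condition in the proof of Lemma 1. By (9), $J(u_k)\to J(\bar u)$ along the whole sequence. Lemma 5 with $\varphi=S^2\bar u\pm\lambda$ gives (14), and hence $\bar s>0$ almost everywhere on $E$.

We now treat the whole sequence. Put $d_k=v_k-\bar v$. The adjoint equation gives
$$
\|y_k-\bar y\|^2=\int_\Omega(\bar s-s_k)\,d_k\,dx.\tag{15}
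$$
On $E$ define $W(d)=\int_0^d\big(m(\bar v+t)-m(\bar v)\big)dt$. Expanding $J(u_k)-J(\bar u)$ and using $|D_k|\to0$, we find
$$
\tfrac12\|y_k-\bar y\|^2+\int_EW(d_k)\,dx\to0 .
$$
By (6) and (9), $s_k-m(v_k)\to0$ in $L^2(E)$. So (15) yields
$$
\|y_k-\bar y\|^2+\int_Ed_kW'(d_k)\,dx\to0 .
$$
Subtract the second relation from three times the first. With $\Lambda(d)=3W(d)-dW'(d)$, we obtain
$$
\tfrac12\|y_k-\bar y\|^2+\int_E\Lambda(d_k)\,dx\to0.
$$
Now $\Lambda(0)=\Lambda'(0)=0$, $\Lambda''(0)=m'(\bar v)\ge0$ and $\Lambda'''(d)=-d\,m'''(\bar v+d)$. By (4), $\Lambda(d)\ge cd^4$ whenever $\bar v+d\in I$. Hence $d_k\to0$ in $L^4(E)$, and therefore in $L^2(\Omega)$. ∎

### 4.2 Points that leave the support late

Put $\omega_k=c_S\sup_{j\ge k}\|y_j-\bar y\|$. Then $\omega_k\downarrow0$, and $|s_j-\bar s|\le\omega_k$ for $j\ge k$.

A point with $\bar s>0$ may leave the support because its forcing is temporarily negative. One would expect $\bar s$ at such a point to be as large as the current error. The next lemma shows that, up to $2\epsilon_k$, it is an arbitrarily small fraction of that error.

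**Lemma 6.** *Let $\theta>0$. For all large $k$, every $x\in(E_{k-1}\setminus E_k)\setminus Z_{k-1}$ satisfies*
$$
\bar s(x)\le\theta\,\omega_{\lceil k/2\rceil}+2\epsilon_k .
$$

*Proof.* First, every such $x$ satisfies $\bar s(x)<\omega_{\lceil k/2\rceil}+\epsilon_k$. Otherwise Lemma 3, applied with the constant orbit $\rho$, would give $v_k(x)\ge\rho$.

Suppose that the lemma fails for pairs $(x_i,k_i)$ with $k_i\to\infty$. By the preceding bound, $\bar s(x_i)\to0$. Passing to a subsequence, we may assume that $(x_i)$ converges and that $\sigma(x_i)$ is constant. By (E1), we can fix a large $i$ such that, for all $l>i$ and $j\ge k_i/2$,
$$
\big|(s_j-\bar s)(x_i)-(s_j-\bar s)(x_l)\big|\le C|x_i-x_l|^\vartheta\|y_j-\bar y\|\le\theta\,\omega_{\lceil k_i/2\rceil}.
$$
Choose $l>i$ with $k_l>k_i$ and $\bar s(x_l)\le\epsilon_{k_i}$. Then $s_j(x_i)\ge s_j(x_l)+\epsilon_{k_i}$ for all $j\ge k_i/2$. Lemma 3 gives
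$$
0=v_{k_i}(x_i)\ge v_{k_i}(x_l)>0,
$$
a contradiction. ∎

### 4.3 Proof of Theorem 1

By Propositions 1 and 2, only the rates remain to be proved. Fix $\eta\in(0,1/2]$. For a large integer $T$ put
$$
X=\omega_T+|D_T|+\eta^{-2}\epsilon_T,\qquad Z=Z_T,\qquad \iota(t)=\int_{E\cap\{\bar s\le t\}}\bar s^{-1/2}\,dx .
$$
The constants below do not depend on $\eta$ or $T$. The symbol $o(\cdot)$ refers to $T\to\infty$ with $\eta$ fixed, and $T$ is taken large depending on $\eta$. We have
$$
X\to0,\qquad T\sqrt X\to\infty,\qquad |Z|=o(X),\qquad |s_k-\bar s|\le X\ \text{ for }k\ge T.
$$
Also $\iota(t)\to0$ as $t\downarrow0$, by (14). We shall show that $\omega_{5T}+|D_{5T}|$ is a small multiple of $X$.

**Step 1: points that stay in the support.** Let $k\ge2T$. Lemma 3, applied with constant orbits, gives
$$
v_k\le V(\bar s_++2X)\ \text{ on }\Omega,\qquad v_k\ge V(\bar s-2X)\ \text{ on }(E\setminus Z)\cap\{\bar s\ge2X\}.\tag{16}
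$$
On $E\cap\{\bar s<2X\}$ the forcing after time $T$ is at most $3X$, and the orbit never vanishes. Lemma 2(b) therefore gives $v_k>\rho-C_1\sqrt{3X}$ there.

In both cases $|m(v_k)-\bar s|\le CX$. Together with (6) and (7), these bounds give
$$
|d_k|\le\frac{CX}{\sqrt{\bar s+X}},\qquad |v_{k+1}-v_k|\le CX\qquad\text{on }E\setminus Z.\tag{17}
$$
On $(E\setminus Z)\cap\{\bar s\ge2X\}$, (5) and (8) give, for $k>2T$,
$$
s_k-\bar s=\alpha(d_k-\kappa_kd_{k-1}),\qquad 0\le\kappa_k\le1-c\sqrt{\bar s}.\tag{18}
$$

**Step 2: points that leave the support.** Write $\langle\cdot\rangle$ for the average over $2T<k\le3T$. We claim that on $D_{2T}\setminus Z$,
$$
-2X\le\bar s\le2\eta^2X,\qquad \big\langle(\bar s-s_k)v_k\big\rangle\le C\eta^2X.\tag{19}
$$
The upper bound on $\bar s$ is Lemma 6 with $\theta=\eta^2$. If $\bar s<-2X$, then $s_k\le-X$ for $k\ge T$, and Lemma 2(a) would give $T\le CX^{-1/2}$, which is false. In particular, $|s_k|\le3X$ for $k\ge T$.

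Let $k_1$ be the first index $k\ge2T$ with $v_k\le\rho-C_1\sqrt{3X}$. By Lemma 2(b), at most $CX^{-1/2}$ indices $k\ge k_1$ have $v_k>0$. They contribute at most $C\sqrt X$ to $\sum|s_k|v_k$.

For $2T\le k<k_1$ we have $|v_k-\rho|\le C\sqrt X$ by (16). Since $m\ge0$, (6) gives
$$
-s_kv_k\le-\rho s_k+CX^{3/2}\le\alpha\rho\,(v_{k-1}-v_k)+CX^{3/2},\qquad 2T<k<k_1 .
$$
The differences telescope to at most $C\sqrt X$. Hence
$$
\langle-s_kv_k\rangle\le C\sqrt X/T+CX^{3/2}=o(X)
$$
uniformly on $D_{2T}\setminus Z$. This proves (19).

**Step 3: the state error is small on average.** Average (15). The integrand vanishes off $E_{2T}$, and we split the rest into four sets.

* The set $Z$ contributes at most $CX|Z|=o(X^2)$.
* The set $D_{2T}\setminus Z$ contributes at most $C\eta^2X^2$, by (19).
* The set $(E\setminus Z)\cap\{\bar s<2X\}$ contributes at most $CX^2\iota(2X)=o(X^2)$, by (17).
* On the rest of $E\setminus Z$, (18) gives $(\bar s-s_k)d_k\le\frac\alpha2(d_{k-1}^2-d_k^2)$. The average is at most $Cd_{2T}^2/T\le CX^2\bar s^{-1/2}/(T\sqrt X)$, whose integral is $o(X^2)$ by (14).

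Consequently,
$$
\big\langle\|y_k-\bar y\|\big\rangle\le C\eta X.\tag{20}
$$

**Step 4: the excess support shrinks.** On $(E\setminus Z)\cap\{\bar s\ge2X\}$, (18) gives
$$
|d_k|\le(1-c\sqrt{\bar s})|d_{k-1}|+C\|y_k-\bar y\|.
$$
Summing over $k$, and using (20) and $|d_{2T}|\le C\sqrt X$, we obtain
$$
\langle|d_k|\rangle\le C\bar s^{-1/2}\big(\sqrt X/T+\eta X\big).
$$
On the rest of $E$, the integral of $|d_k|$ is at most $CX\iota(2X)+C|Z|=o(X)$. Thus $\langle\|d_k\|_{L^1(E)}\rangle\le C\eta X$.

By (E1) there is a fixed $\zeta\in C_c^\infty(\Omega)$ with $|\zeta|\le1$ and $\zeta=-\operatorname{sign}\bar\phi$ on $\{|\bar\phi|\ge\lambda/2\}$. By (19), $-\sigma\bar\phi\ge\lambda/2$ on $D_{2T}\setminus Z$, so $\zeta=\sigma$ there. Since $(\zeta,u_k-\bar u)=(A\zeta,y_k-\bar y)$, for $k\geq 2T$ we have
$$
\int_{D_k}v_k\,dx\le\|A\zeta\|\,\|y_k-\bar y\|+\|d_k\|_{L^1(E)}+C|Z|.
$$
For $k\le3T$ the left-hand side is at least $v_-|D_{4T}|$, by (6). Averaging gives
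$$
|D_{4T}|\le C\eta X.\tag{21}
$$

**Step 5: the state error is small at every later time.** Put
$$
U=(E\setminus Z)\cap\{\bar s>\eta\},\qquad w_k=v_k-v_{k-1},\qquad \nu=\iota(\eta)+\sqrt\eta .
$$
Since $|E\cap\{\bar s\le\eta\}|\le\sqrt\eta\,\iota(\eta)$, estimates (14), (17) and (21) give, for $k>4T$,
$$
\|w_k\|_{L^1(\Omega\setminus U)}\le C\sqrt\eta\,\nu X,\qquad \|d_k\|_{L^1(\Omega\setminus U)}\le C\nu X,\qquad \|d_k\|_{L^2(U)}\le C\eta^{-1/4}X.\tag{22}
$$
On $U$ we have $v_j\ge V(\eta/2)$ for $j\ge2T$, by (16). Subtracting two consecutive instances of (5) and using (8), we obtain
$$
\alpha w_k=\alpha\tilde\kappa_kw_{k-1}-\sigma S^2(\sigma w_k)\ \text{ on }U,\qquad 0\le\tilde\kappa_k\le1-c\sqrt\eta .
$$
Multiply by $w_k$ and integrate over $U$. With $f_1=S(\sigma w_k\mathbf 1_U)$ and $f_2=S(\sigma w_k\mathbf 1_{\Omega\setminus U})$, the last term gives $-(f_1+f_2,f_1)\le\frac14\|f_2\|^2$. By (E1), (22) and Young's inequality,
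$$
\|w_k\|^2_{L^2(U)}\le(1-c\sqrt\eta)\|w_{k-1}\|^2_{L^2(U)}+C\eta\nu^2X^2 .
$$
We have $\|w_{4T}\|_{L^2(U)}\le CX$ by (17), and $(1-c\sqrt\eta)^T\to0$. Therefore
$$
\|w_k\|_{L^2(U)}\le C\eta^{1/4}\nu X\qquad\text{for }k\ge5T.
$$
On $U$, (18) gives
$$
(\bar s-s_k)d_k=-\alpha(1-\kappa_k)d_k^2-\alpha\kappa_kw_kd_k\le\alpha|w_k||d_k|.
$$
Inserting this into (15) and using (22), we find for $k\ge5T$ that
$$
\|y_k-\bar y\|^2\le\alpha\|w_k\|_{L^2(U)}\|d_k\|_{L^2(U)}+X\|d_k\|_{L^1(\Omega\setminus U)}\le C\nu X^2.\tag{23}
$$

**Step 6: conclusion.** Let $Y_T=\omega_T+|D_T|$. By (21) and (23), $Y_{5T}\le C(\eta+\sqrt\nu)X$. Fix $\eta$ so small that this factor is at most $1/50$. Since $\epsilon_T\le25\epsilon_{5T}$, for all large $T$ we have
$$
\frac{Y_{5T}}{\epsilon_{5T}}\le\frac12\Big(\frac{Y_T}{\epsilon_T}+\eta^{-2}\Big).
$$
Thus $Y_T/\epsilon_T$ is bounded along a sequence $T=5^jT_0$. Since $Y_T$ is nonincreasing, it is bounded for all large $T$.

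This proves the rates for the support, the state and the adjoint state. By (14) and (17), $\|u_k-\bar u\|_{L^1}\le CX$ for $k\ge2T$, which gives the $L^1$ rate. The two remaining rates follow from (10) and the uniform bound $|u_k|\le M/\alpha$. ∎

**Remark 2.** Summing (9) over $k/2\le j\le k$ now gives
$$
\min_{j\le k}\|u_{j+1}-u_j\|=O(k^{-3/2}\log k).
$$
The general worst-case stationarity bound for DCA is of order $k^{-1/2}$ [1].

## 5 Sharpness of the Rate

### 5.1 Proof of Theorem 2

Here $\sigma=1$. Fix $x_0\in\Omega$, and let $B=B(x_0,R)$ with $R$ small. Let $\chi_0$ be smooth and nonincreasing, equal to 1 near 0 and to 0 on $[1,\infty)$, with $\chi_0'<0$ wherever $0<\chi_0<1$. Put
$$
b_0(x)=2\lambda\chi_0(|x-x_0|/R),\qquad \|g\|_*=\|g\|_{C(\bar\Omega)}+\|\nabla g\|_{C(\bar B)},\qquad \varepsilon_0=\min\{\lambda/4,\ \psi'(\|u_0\|_{L^\infty})\}.
$$
Since $r>n$, the conditions $\|Sy_d-b_0\|_*<\varepsilon_0/2$ and $\|y_d-Ab_0\|<1$ define an open neighborhood of $Ab_0$ in $L^r(\Omega)$. We shall choose $R$ independently of large $\gamma$. Then (2) holds on this neighborhood for all large $\gamma$.

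Since $u_k\ge0$, we have $-\phi_k\le b<3\lambda$. The scalar estimates of Section 2 therefore apply with $M=3\lambda$, with constants independent of $R$ and of large $\gamma$. The same is true of the constants below.

Off $B$ we have $b\le\psi'(u_0)$, so $u_k=0$ there for $k\ge1$. Thus $\|u_k\|_{L^r}\le CR^{n/r}$, and $\|\phi_k+b_0\|_*\le\varepsilon_0$ if $R$ is small. By (E1) and (E2), $(s_k)$ has a cluster point $\bar s$ for $\|\cdot\|_*$. Define $\bar u=V(\bar s)$ where $\bar s\ge0$, and $\bar u=0$ elsewhere.

The set $\{|\bar s|\le\lambda/2\}$ lies in the annulus $\{\lambda/4\le b_0\le7\lambda/4\}$. Along each ray across this annulus, $\bar s$ decreases from at least $\lambda/2$ to at most $-\lambda/2$, with slope comparable to $1/R$. Hence
$$
|\{x\in B:|\bar s|\le\delta\}|\le CR^n\delta\quad(\delta>0),\qquad |\{-\delta\le\bar s<0\}|\ge cR^n\delta\quad(0<\delta\le\lambda/2).\tag{24}
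$$

Let $z_j=\rho+c_1/(j+1)$. For small $c_1>0$ we have $z_0\le u_0$ and, by (4),
$$
\alpha(z_j-z_{j-1})+m(z_{j-1})\le-2c_2j^{-2}\qquad(j\ge1)
$$
with some $c_2>0$. Monotonicity of (5) gives
$$
s_j\ge-2c_2j^{-2}\ \text{ for }1\le j\le k\quad\Longrightarrow\quad u_k\ge z_k>\rho.\tag{25}
$$

Let $\eta\ge0$ be the least number such that $\|s_k-\bar s\|_{L^\infty}\le c_2k^{-2}+\eta$ for all $k\ge1$. We estimate $u_k-\bar u$ on three parts of $B$.

* Where $\bar s>\eta$, the orbit stays above $\rho$ by (25). So (8) gives the recursion (18) for $d_k=u_k-\bar u$. Iterating it from $\lceil k/2\rceil$ to $k$ yields
$$
|u_k-\bar u|\le Ce^{-ck\sqrt{\bar s}}+C(k^{-2}+\eta)\,\bar s^{-1/2}.
$$
* Where $\bar s\le-\eta-C_2k^{-2}$, with $C_2$ large, Lemma 2(a) gives $u_k=0=\bar u$, provided that $k$ exceeds a fixed constant.
* The remaining part has measure at most $CR^n(k^{-2}+\eta)$, by (24).

Integrating with the help of (24), we obtain
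$$
\|u_k-\bar u\|_{L^1}\le CR^n(k^{-2}+\eta).
$$
For the finitely many excluded values of $k$ this follows from $|B|\le CR^n$.

Now $\|s_k-s_l\|_{L^\infty}\le c_S^2\|u_k-u_l\|_{L^1}$. Letting $s_l\to\bar s$ along a subsequence gives
$$
\|s_k-\bar s\|_{L^\infty}\le CR^n(k^{-2}+\eta).
$$
Choose $R$ with $CR^n\le\min\{c_2,1/2\}$. By minimality, $\eta\le\eta/2$, so $\eta=0$. Therefore $\|u_k-\bar u\|_{L^1}+|D_k|=O(k^{-2})$.

Conversely, on $\{-c_2k^{-2}\le\bar s<0\}$ we have $u_k>\rho$ by (25), while $\bar u=0$. By (24), this set has measure at least $cR^nk^{-2}$ for large $k$. Together with (10), these bounds prove the theorem. ∎

### 5.2 Proof of Theorem 3

By symmetry we may assume that $b(x_0)>\lambda$ at some point $x_0$. For a ball $B$ around $x_0$, the set
$$
\mathcal K=\{b-S^2v:\ 0\le v\le\rho\mathbf 1_B\}
$$
is compact and convex in $C(\bar\Omega)$. If $B$ is small, every $a\in\mathcal K$ satisfies $|a|<M$ in $\Omega$ and $a\ge\lambda$ in $B$. Choose a Borel function $N:B\to\mathbb N$ with $|\{N>k\}|\ge c\eta_k$ for all $k\geq1$.

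Given $(a_k)_{k\ge1}\in\mathcal K^{\mathbb N}$, set $v_k(x)=0$ if $x\notin B$ or $k>N(x)$. For $x\in B$, set $v_{N(x)}(x)=v_-$ and solve backwards:
$$
\psi'(v_{k-1})=a_k-\alpha v_k,\qquad k=N(x),\dots,1 .
$$
If $v_k\in[v_-,\rho]$, the right-hand side lies between $\lambda-\alpha\rho=\psi'(\rho)$ and $M=\psi'(v_-)$. So $v_{k-1}\in[v_-,\rho]$ is well defined.

Each value $v_k(x)$ depends continuously on finitely many $a_j(x)$. By dominated convergence, $(a_k)\mapsto(b-S^2v_k)$ is a continuous map of $\mathcal K^{\mathbb N}$ into itself for the product topology. It has a fixed point by the Schauder–Tychonoff theorem.

At the fixed point, $\alpha v_k=[a_k-\psi'(v_{k-1})]_+$ for all $k\ge1$, and $-a_k$ is the adjoint state of $v_k$. Since $|a_k|<\beta\delta_\gamma$, these are sufficient optimality conditions for (1). Hence $(v_k)$ is the DCA sequence starting from $u_0=v_0$. It tends to zero, and $v_k\ge v_-$ on $D_k=\{N\ge k\}$. Together with (10), this proves the theorem. ∎

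### 5.3 Comparison with published experiments

Table 2 of [12] records the number of zero entries of the discrete control at each iteration, ending at 1525. Let $n_k$ be the number of entries that have yet to vanish at iteration $k$. This is the discrete counterpart of $|D_k|$.

| $k$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $n_k$ | 355 | 222 | 160 | 102 | 70 | 54 | 38 | 32 | 30 | 24 | 18 |
| $k^2n_k$ | 3195 | 3552 | 4000 | 3672 | 3430 | 3456 | 3078 | 3200 | 3630 | 3456 | 3042 |

In this range $n_k$ falls by a factor of almost twenty, while $k^2n_k$ stays between 3000 and 4000. The remaining grid points vanish by iteration 17. The data are consistent with the $k^{-2}$ law, although our theorems make no assertion about this discrete example.

## 6 Conclusions

For almost every desired state, DCA converges strongly in function space with error $O(k^{-2}\log^2k)$, both for large Huber parameters and for the unregularized $L^q$ cost. The order $k^{-2}$ is attained on an open set of desired states, so the linear rates known in finite dimensions do not carry over. The slow part of the iteration is the removal of a thin layer of the support near $\{|\bar\phi|=\lambda\}$.

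The limit is a stationary point and is not claimed to be a global minimizer. The constant in Theorem 1 depends on the data and is not explicit. We do not know whether the factor $\log^2k$ can be removed, and we have not treated box constraints or values of $\gamma$ that violate (2).
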